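# Interval correlations of weakly noisy neural oscillators with adaptation: a short derivation

Claude

*Autonomous unpublished manuscript*

## Abstract

A spike-triggered adaptation current makes the interspike intervals of a neuron depend on one another. Schwalger and Lindner (2013) showed that, to leading order in the noise, the serial correlation coefficients form a geometric sequence fixed by the phase-response curve. Their result concerns multi-dimensional integrate-and-fire neurons that fire tonically on a linearly stable limit cycle, receive white noise, and have one exponentially decaying adaptation current. Here we give a simpler derivation for the same models, at any strength and time scale of adaptation. Each interval is written as a weighted sum of earlier intervals plus fresh noise. One average then gives a closed linear equation for the correlation coefficients, which is solved in two lines. Neither the statistics of the adaptation current nor the interval variance is needed. We also justify the linearization and show that, under a uniform integrability condition, the formula is the zero-noise limit of the exact coefficients.

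**Keywords:** spike-frequency adaptation, serial correlation coefficient, phase-response curve, integrate-and-fire model, Yule–Walker equations

## 1 Introduction

In many neurons, the length of one interspike interval (ISI) carries information about the next. This dependence affects the variability of spike counts and the detection of weak signals (Ratnam and Nelson, 2000; Chacron et al., 2001). For a stationary sequence of ISIs $T_i$, it is measured by the serial correlation coefficient (SCC)

$$\rho_k=\frac{\operatorname{Cov}(T_i,T_{i+k})}{\operatorname{Var}(T_i)}.\tag{1}$$

A common source of correlations is adaptation. The resulting SCC has been calculated for the perfect integrate-and-fire (IF) model (Schwalger et al., 2010) and, with a hidden Markov model, for weak adaptation (Urdapilleta, 2011, 2016). The general weak-noise formula for tonically firing IF neurons is due to Schwalger and Lindner (2013), who expressed the SCC through the phase-response curve (PRC). Their theory has been extended to positive feedback (Kromer et al., 2014), subthreshold adaptation (Shiau et al., 2015) and colored noise (Ramlow and Lindner, 2021). It reaches the intervals indirectly: one first finds the covariance function of the adaptation current at the spike times, and then converts it into the covariances and variance of the ISIs.

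In this article, we show that both steps can be omitted. We keep the linearization of Schwalger and Lindner, but use it to regress an interval on its predecessors. The classical averaging argument of Yule (1927) and Walker (1931) then yields an equation for the SCC itself. Related descriptions of spike trains are the phenomenological autoregressive models of Farkhooi et al. (2009) and the interval maps for delayed pulse feedback of Klinshov et al. (2015).

The derivation consists of Eqs. (5)–(10). Section 4 proves the facts about linear response and stationarity that this derivation and the original one both rest on.

## 2 Results

### 2.1 Model

We use the model of Schwalger and Lindner (2013). A voltage $v$, auxiliary variables $\mathbf w=(w_1,\dots,w_N)$ and an adaptation current $a$ obey

$$\begin{aligned}\dot v&=f_0(v,\mathbf w)+\mu-a+\xi(t),\\ \dot w_j&=f_j(v,\mathbf w),\\ \tau_a\dot a&=-a+\tau_a\Delta\sum_i\delta(t-t_i).\end{aligned}\tag{2}$$

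The functions $f_0,\dots,f_N$ are continuously differentiable, and $N\ge0$, $\tau_a>0$ and $\Delta\ge0$ are arbitrary. The noise is Gaussian with zero mean and $\langle\xi(t)\xi(t')\rangle=2D\delta(t-t')$. Spikes occur at the times $t_i$ when $v$ reaches $v_T>0$, after which $(v,\mathbf w)$ restarts from $(0,\mathbf w_r)$. The intervals $T_i=t_i-t_{i-1}$ and the peak currents $a_i=a(t_i^+)$ satisfy

$$a_i=a_{i-1}e^{-T_i/\tau_a}+\Delta.\tag{3}$$

We assume tonic firing: for $D=0$ there is a cycle $(v_0(t),\mathbf w_0(t))$ with constant ISI $T^*$ and peak current $a^*=\Delta/(1-e^{-T^*/\tau_a})$. It meets the threshold with $\dot v_0(T^*)>0$, so that it has a finite PRC $Z(t)$. Here $Z(t)$ is the advance of the next spike per unit of a small voltage kick given at time $t$ after the last spike (Sec. 4.1). We set

$$\alpha=e^{-T^*/\tau_a},\qquad\vartheta=1-\frac{a^*}{\tau_a}\int_0^{T^*}Z(t)e^{-t/\tau_a}\,dt.\tag{4}$$

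Finally, we assume that the cycle is linearly stable, which means $|\alpha\vartheta|<1$ (Sec. 4.2).

### 2.2 General theory

Let $\delta T_i$ and $\delta a_i$ be the deviations from $T^*$ and $a^*$ to first order in the noise. As in the original theory, the weak-noise SCC is $\rho_k=\langle\delta T_i\,\delta T_{i+k}\rangle/\langle\delta T_i^2\rangle$, evaluated in the stationary state. In particular, $\rho_0=1$, $\rho_{-k}=\rho_k$ and $|\rho_k|\le1$.

By Eq. (3), a deviation $\delta T$ of one interval changes the peak current at its end by $-\alpha a^*\delta T/\tau_a$, and this change shrinks by a factor $\alpha$ in each later interval. Adding the contributions of all earlier intervals gives

$$\delta a_{i-1}=-\frac{a^*}{\tau_a}\sum_{j\ge1}\alpha^j\,\delta T_{i-j}.\tag{5}$$

During the $i$th interval, the neuron receives the extra input $\xi(t_{i-1}+t)-\delta a_{i-1}e^{-t/\tau_a}$. Integrating this input against $-Z(t)$ gives

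$$\delta T_i=-(1-\vartheta)\sum_{j\ge1}\alpha^j\,\delta T_{i-j}+\eta_i,\tag{6}$$

where $\eta_i=-\int_0^{T^*}Z(t)\xi(t_{i-1}+t)\,dt$. This term contains only noise arriving after $t_{i-1}$, so it is independent of all earlier intervals. It therefore drops out when we multiply Eq. (6) by $\delta T_{i-k}$ and average:

$$\rho_k=-(1-\vartheta)\sum_{j\ge1}\alpha^j\rho_{k-j},\qquad k\ge1.\tag{7}$$

In Eq. (7) for $\rho_{k+1}$, the terms with $j\ge2$ add up to $\alpha\rho_k$. Hence

$$\rho_{k+1}=-(1-\vartheta)\alpha\rho_k+\alpha\rho_k=\alpha\vartheta\,\rho_k,\qquad k\ge1.\tag{8}$$

Because $\rho_{-j}=\rho_j$, the sum in Eq. (7) for $k=1$ is now geometric after its first term:

$$\rho_1=-\alpha(1-\vartheta)\left(1+\frac{\alpha\rho_1}{1-\alpha^2\vartheta}\right).\tag{9}$$

Solving this linear equation for $\rho_1$ and using Eq. (8), we obtain for all $k\ge1$

$$\boxed{\;\rho_k=-A(1-\vartheta)(\alpha\vartheta)^{k-1},\qquad A=\frac{\alpha(1-\alpha^2\vartheta)}{1+\alpha^2-2\alpha^2\vartheta}.\;}\tag{10}$$

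No denominator vanishes, since stability gives $|\alpha^2\vartheta|<1$ and $1+\alpha^2-2\alpha^2\vartheta>(1-\alpha)^2$. This proves the main result of Schwalger and Lindner (2013): *for every model satisfying the assumptions of Sec. 2.1, the weak-noise SCC is given by Eqs. (4) and (10).*

Their classification of correlation patterns follows because $A>0$. The SCC alternates in sign for $\vartheta<0$, and only a negative $\rho_1$ remains for $\vartheta=0$. At all lags $k\ge1$, it is negative for $0<\vartheta<1$, zero for $\vartheta=1$ and positive for $\vartheta>1$. If $\Delta>0$ and the PRC is positive (type I), then $\vartheta<1$ and thus $\rho_1<0$. The cumulative correlation is

$$\sum_{k\ge1}\rho_k=-\frac{A(1-\vartheta)}{1-\alpha\vartheta}.\tag{11}$$

The interval variance was not needed, but the same average supplies it at lag zero. Multiplying Eq. (6) by $\delta T_i$ gives

$$\langle\delta T_i^2\rangle\Bigl[1+(1-\vartheta)\sum_{j\ge1}\alpha^j\rho_j\Bigr]=\langle\eta_i^2\rangle=2D\int_0^{T^*}Z^2\,dt.$$

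Inserting Eq. (10), we recover the squared coefficient of variation

$$C_V^2=\frac{\langle\delta T_i^2\rangle}{T^{*2}}=\frac{2D}{T^{*2}}\,\frac{1+\alpha^2-2\alpha^2\vartheta}{1-\alpha^2\vartheta^2}\int_0^{T^*}Z^2\,dt.\tag{12}$$

### 2.3 One-dimensional IF models

For $N=0$ and $f_0=f(v)$, the known criterion for alternating correlations also has a short proof. The PRC solves $\dot Z=-f'(v_0)Z$ with $Z(T^*)=1/\dot v_0(T^*)$ (Sec. 4.1), so it is positive. Since $\ddot v_0=f'(v_0)\dot v_0+(a^*/\tau_a)e^{-t/\tau_a}$, we have

$$\frac{d}{dt}\bigl(Z\dot v_0\bigr)=\frac{a^*}{\tau_a}Z(t)e^{-t/\tau_a}.$$

Integrating over one period and comparing with Eq. (4) yields

$$\vartheta=Z(0)\,\dot v_0(0)=Z(0)\,[f(0)+\mu-a^*].\tag{13}$$

The weak-noise SCC therefore alternates exactly when the voltage leaves the reset with negative velocity.

## 3 Discussion

We have derived the weak-noise SCC of a tonically firing IF neuron with spike-triggered adaptation from a single linear equation, Eq. (7). This equation is Eq. (6) with the noise removed. At positive lags the SCC thus evolves like a noiseless sequence of interval deviations, which fixes the ratio $\alpha\vartheta$. The past of that sequence is the mirror image of its future, which fixes the prefactor.

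The formula and its two physical ingredients, Eq. (3) and the PRC, are those of Schwalger and Lindner (2013). The simplification lies in what follows the linearization. The original derivation eliminates the intervals, constructs an autoregressive process for $\delta a_i$, and calculates its covariances $c_k$. It must then return to the intervals through the combination $(1+\alpha^2)c_k-\alpha(c_{k-1}+c_{k+1})$, evaluate this separately for $k=0$ and $k\ge1$, and factor the quotient. Here there is no auxiliary process, and no second moment is evaluated on the way to Eq. (10). The calculation uses only stationarity and the fact that new noise is uncorrelated with old intervals.

The averaging step is standard in time-series analysis. In that language, Eq. (16) below identifies the first-order intervals as an ARMA(1,1) process, and Eq. (10) agrees with the textbook autocorrelation of such a process (Box and Jenkins, 1970). We did not use that result.

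Working with intervals alone may also help when there are several spike-triggered currents with different decay times. Each current $l$ then adds its own term to Eq. (6), with $\alpha_l$ and $\vartheta_l$ defined as in Eq. (4). Provided the linear response relaxes to a stationary state, Eq. (7) holds with $(1-\vartheta)\alpha^j$ replaced by $\sum_l(1-\vartheta_l)\alpha_l^j$. We have not analyzed the resulting patterns. Like the original theory, our argument does not cover bursting or fluctuation-driven firing.

## 4 Material and Methods

Put $\epsilon=\sqrt{2D}$. By the strong Markov property, we may drive the $i$th interval with $\epsilon\,dW_i$, where the $W_i$ are independent standard Wiener processes. This leaves the law of the spike train unchanged. The variables $\eta_i=-\epsilon\int_0^{T^*}Z\,dW_i$ are then independent and identically distributed.

### 4.1 Linear response of one interval

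We follow the usual adjoint method (see Ermentrout and Terman, 2010) and keep track of the error. Write $\mathbf y=(v,\mathbf w)$ and $\mathbf f=(f_0,\dots,f_N)$, and let $\mathbf e$ be the unit vector along $v$. Let $J(t)$ be the Jacobian of $\mathbf f$ on the cycle $\mathbf y_0(t)$, and define

$$\dot{\mathbf z}=-J^{\mathsf T}\mathbf z,\qquad\mathbf z(T^*)=\frac{\mathbf e}{\dot v_0(T^*)},\qquad Z=\mathbf e\cdot\mathbf z.\tag{14}$$

Measure time from the last spike. Ignoring the threshold, continue $\mathbf y_0$ to a time $L>T^*$ such that $\dot v_0>0$ on $[T^*,L]$. Fix a continuous noise path $W$, and let the initial adaptation current be $a^*+\epsilon b$. All estimates below hold as $\epsilon\to0$, uniformly for bounded $b$.

The deviation $\mathbf u=\mathbf y-\mathbf y_0$ starts at zero and obeys

$$d\mathbf u=[\mathbf f(\mathbf y_0+\mathbf u)-\mathbf f(\mathbf y_0)]\,dt+\mathbf e\,dP,\qquad dP=\epsilon\,\bigl(dW-be^{-t/\tau_a}dt\bigr).$$

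Gronwall's inequality gives $\mathbf u=O(\epsilon)$ on $[0,L]$. The square bracket is therefore $J\mathbf u+o(\epsilon)$, and Eq. (14) gives

$$d(\mathbf z\cdot\mathbf u)=Z\,dP+o(\epsilon)\,dt.$$

Integrals of $Z$ against $dW$ exist path by path because $Z$ is continuously differentiable.

Since $v_0<v_T$ before $T^*$ and $\dot v_0(T^*)>0$, the first threshold crossing occurs at $T=T^*+O(\epsilon)$. Continuity of $W$ then gives $\mathbf u(T)=\mathbf u(T^*)+o(\epsilon)$. Expanding the condition $v(T)=v_T$ yields $T-T^*=-\mathbf z(T^*)\cdot\mathbf u(T^*)+o(\epsilon)$, that is,

$$T-T^*=\epsilon b\int_0^{T^*}Ze^{-t/\tau_a}\,dt-\epsilon\int_0^{T^*}Z\,dW+o(\epsilon).\tag{15}$$

This is the response used in Eq. (6). If $P$ is instead a step of height $\epsilon$ at a time $t\in(0,T^*)$, the same calculation gives $T-T^*=-\epsilon Z(t)+o(\epsilon)$. Thus $Z$ is the PRC.

### 4.2 Stability and the stationary linear response

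By Eqs. (3) and (15), the noiseless map $a_{i-1}\mapsto a_i$ has derivative $\alpha-\alpha(1-\vartheta)=\alpha\vartheta$ at $a^*$. Linear stability is therefore the condition $|\alpha\vartheta|<1$.

Now start the noisy neuron on the cycle, with $a_0=a^*$. Induction with Eqs. (3) and (15) shows that almost surely $T_i=T^*+\delta T_i+o(\epsilon)$ for each $i\ge1$. Here $\delta T_i$ solves Eq. (6) with $\delta T_i=0$ for $i\le0$. Subtracting $\alpha$ times Eq. (6) for $i-1$ from Eq. (6) for $i\ge2$ gives

$$\delta T_i=\alpha\vartheta\,\delta T_{i-1}+\eta_i-\alpha\eta_{i-1}.\tag{16}$$

As $i\to\infty$, the solution approaches in mean square the unique stationary solution of Eq. (16),

$$\delta T_i=\sum_{m\ge0}(\alpha\vartheta)^m(\eta_{i-m}-\alpha\eta_{i-m-1}).$$

This sequence also solves Eq. (6). Indeed, the difference $r_i$ between the two sides of Eq. (6) is stationary and satisfies $r_i=\alpha r_{i-1}$, so it vanishes. The sequence has zero mean and finite variance, and it depends only on present and past noise. Its variance is at least $\langle\eta_i^2\rangle$, which is positive because $Z(T^*)>0$. The series in Eq. (6) converges in mean square, so the averages in Sec. 2.2 may be taken term by term.

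### 4.3 Relation to the exact SCC of the nonlinear model

Equation (10), like the original result, describes the first-order fluctuations. The exact SCC also depends on rare excursions far from the cycle, which assumptions on the cycle alone do not control. For this supplementary section only, suppose that the nonlinear model has a stationary state for each small $\epsilon$. Suppose also that the squares of

$$x_i=(T_i-T^*)/\epsilon,\qquad b_i=(a_i-a^*)/\epsilon$$

are uniformly integrable as $\epsilon\to0$; bounded fourth moments suffice. We show that the exact SCC, Eq. (1), then converges to Eq. (10) at every lag.

The variables $x_i$ and $b_i$ are bounded in probability. By Eq. (15) and a Taylor expansion of Eq. (3), the residuals

$$x_i-b_{i-1}\int_0^{T^*}Ze^{-t/\tau_a}\,dt-\frac{\eta_i}{\epsilon}\qquad\text{and}\qquad b_i-\alpha b_{i-1}+\frac{\alpha a^*}{\tau_a}x_i$$

tend to zero in probability. By uniform integrability they also tend to zero in mean square, and by stationarity their norms do not depend on $i$. Iterating the second relation adds up its residuals with the summable weights $\alpha^j$. Hence Eq. (6) holds for the exact deviations $T_i-T^*$, with an error whose root mean square is $o(\epsilon)$.

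Because $\eta_i$ is independent of the earlier intervals, the standard deviation of $T_i$ is at least $\epsilon\bigl(\int_0^{T^*}Z^2dt\bigr)^{1/2}-o(\epsilon)$. Taking the covariance with $T_{i-k}$ and applying the Cauchy–Schwarz inequality to the error, we find that the exact SCC satisfies Eq. (7) up to $o(1)$.

Since $|\rho_k|\le1$, every sequence $\epsilon\to0$ has a subsequence along which all $\rho_k$ converge. By dominated convergence, the limit is a bounded, even solution of Eq. (7) with $\rho_0=1$. Equations (8) and (9) show that the only such solution is Eq. (10), which proves the convergence.
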